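# A SHORT PROOF OF THE TOPOLOGICAL DERIVATIVE FORMULA FOR FLEXTENSIONAL PIEZOELECTRIC ACTUATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amigo, Giusti, Novotny, Silva, and Sokołowski derived the topological derivative of a tracking-type functional for piezoelectric actuators from an expansion of the elastic energy in a ring, proved by complex series. We give a short proof of both results. It uses one reciprocity identity and the splitting of the boundary data into even and odd parts, and it constructs no approximation of the perturbed displacement. The proof applies in dimensions $d=2,3$ to a ball of radius $\varepsilon$ inside a homogeneous, possibly anisotropic, elastic part. The ball is either a traction-free hole or an inclusion whose stiffness is multiplied by a fixed positive constant. The Steklov–Poincaré operator is expanded with a remainder $O(\varepsilon^{d+2})$ in operator norm. The same remainder holds for the shape functional whenever the unperturbed coupled problem is well posed. The isotropic polarization tensors are recovered, and a sign in the original formulas is corrected.

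**Key words.** topological derivative, Steklov–Poincaré operator, piezoelectric actuator, reciprocity, Eshelby tensor

**AMS subject classifications.** 49Q10, 49Q12, 74P15

## 1. Introduction

A flextensional actuator is an elastic structure driven by a piezoceramic element. Its designer wants the largest displacement in a given direction on a given part of the boundary. The topological derivative [18] measures how this output reacts when a small ball of the elastic material is weakened, stiffened, or removed.

This derivative is obtained in [1] by the domain decomposition method of [19]. The central result, [1, Theorem 2.3], expands the energy of a plane elastic ring with a remainder of order $\varepsilon^4$, uniformly in the Dirichlet data. Its proof solves for the Laurent coefficients of the Kolosov potentials and estimates them mode by mode; see also [20]. The derivative of the shape functional, [1, (4.37)–(4.41)], then follows from an ansatz for the coupled state. For inclusions, for three dimensions, and for the polarization tensors, [1] relies on the literature, chiefly [16].

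Other proofs of such expansions use domain truncation [11], layer potentials [2], compound asymptotics [9, 16], Lagrangian methods [3, 4], or volume integral equations [6, 7]. These approximate the perturbed state, its adjoint, or a density representing it, and then estimate the error. Sharper remainders are obtained by adding further terms.

Here we use only the *mean* strain in the small ball, which a single test function determines. The argument has three steps.

1. In $L^2$ of the small ball, the perturbed strain is bounded by the unperturbed one.
2. Testing with the response to a constant eigenstrain gives an exact formula for the remainder.
3. That formula is $O(\varepsilon^{d+2})$ for even data and for odd data, and the two classes are orthogonal.

No series, corrector equation, or exterior transmission problem is needed. The result is Theorem 2.1, valid for any constant positive definite Hooke tensor, $d=2,3$, and any contrast $0\le\gamma<\infty$. It contains [1, Theorem 2.3], in the corrected form explained in Remark 2.3. If the unperturbed coupled problem is well posed, a Neumann series then gives the topological derivative (Theorem 4.2).

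The ingredients have a history. The closest earlier argument is the duality method of Capdeboscq and Vogelius [8], extended to elasticity in [5]. It treats inclusions of general shape and nondegenerate contrast, with a tensor defined by a limit and a remainder $o(\text{volume})$. Our test function, and the integration along chords which shows that it is linear in the ball, are due to Eshelby [12]. His solution is also used for topological derivatives in [7, 10]. Mean strains by reciprocity, the spherical average (2.4), and its trace identity are classical in micromechanics [15, 21]. The cancellation caused by central symmetry appears in higher-order expansions [6], and the estimate used for holes is standard in homogenization [17]. What we add is their combination into a proof with the sharp uniform remainder. All of these ingredients are proved below. We quote only the three textbook facts listed in section 2.1.

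Section 2 states the energy expansion, section 3 recalls the coupled model, and section 4 derives the topological derivative and its closed forms. Section 5 concludes. Appendix A proves the energy expansion and uses nothing from sections 3 and 4.

## 2. Steklov–Poincaré and Dirichlet-to-Neumann boundary operators

### 2.1. Unperturbed domain

Let $d\in\{2,3\}$. Write $B_r$ for the ball of radius $r$ centered at $\hat x$, fix $R>0$, and put $\Gamma_R=\partial B_R$. The Hooke tensor $C$ is constant, symmetric, and positive definite on the space $\mathbb M$ of symmetric $d\times d$ matrices. Set
$$
\sigma(v)=C\nabla^s v,\qquad a(u,v)=\int_{B_R}\sigma(u)\cdot\nabla^s v .
$$
For $\varphi\in H^{1/2}(\Gamma_R)$, with norm $\|\varphi\|$, the *elastic extension* $u\in H^1(B_R)$ of $\varphi$ is defined by
$$
u=\varphi\ \text{ on }\Gamma_R,\qquad a(u,v)=0\quad\forall v\in H^1_0(B_R). \tag{2.1}
$$
In this section and in Appendix A, $c$ denotes constants depending only on $d$, $C$, $R$, and the contrast $\gamma$ introduced below. Besides the trace, Lax–Milgram, and Plancherel theorems, we use the following facts.

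- **(K)** *Korn's inequality* [17, Chapter I]. On a bounded connected Lipschitz domain, each $v\in H^1$ admits a rigid motion $\rho$ with $\|v-\rho\|_{H^1}\le \mathrm{const}\,\|\nabla^s v\|_{L^2}$. One may take $\rho=0$ for fields vanishing on a fixed boundary part of positive measure. In particular, (2.1) is uniquely solvable and $\|u\|_{H^1}\le c\|\varphi\|$.
- **(I)** *Interior regularity* [14, Chapter 4]. The solution of (2.1) is smooth in $B_R$, and $\|u\|_{C^3(\overline{B_{R/2}})}\le c\|\varphi\|$.
- **(F)** *Homogeneous kernels* [13, Theorems 7.1.16 and 7.1.18]. If a function is smooth on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $-1$, then its inverse Fourier transform is a function smooth on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $1-d$.

### 2.2. Singular and regular domain perturbations

Let $0<\varepsilon<R$ and multiply the stiffness in $B_\varepsilon$ by $\gamma\in[0,\infty)$. With $t=1-\gamma$, the perturbed form is
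$$
a_\varepsilon(u,v)=a(u,v)-t\int_{B_\varepsilon}\sigma(u)\cdot\nabla^s v . \tag{2.2}
$$
Let $u_\varepsilon\in H^1(B_R)$ satisfy
$$
u_\varepsilon=\varphi\ \text{ on }\Gamma_R,\qquad a_\varepsilon(u_\varepsilon,v)=0\quad\forall v\in H^1_0(B_R). \tag{2.3}
$$
For $\gamma=0$ this is the problem in the ring $B_R\setminus\overline{B_\varepsilon}$ with a traction-free inner boundary, and it determines $u_\varepsilon$ only in the ring. In that case we fill the hole with the elastic extension of $u_\varepsilon|_{\partial B_\varepsilon}$, which does not change the energy.

The Steklov–Poincaré operators $\mathcal A,\mathcal A_\varepsilon:H^{1/2}(\Gamma_R)\to H^{-1/2}(\Gamma_R)$ are the symmetric operators given by
$$
\langle\mathcal A\varphi,v\rangle=a(u,v),\qquad \langle\mathcal A_\varepsilon\varphi,v\rangle=a_\varepsilon(u_\varepsilon,v)\qquad\forall v\in H^1(B_R).
$$

To define the polarization tensor, give $\mathbb M$ the inner product $CE\cdot F$. For $\xi\ne0$, let $\Pi(\xi)$ be the orthogonal projection onto the $d$-dimensional space
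$$
\{p\odot\xi:\ p\in\mathbb R^d\},\qquad p\odot\xi=\tfrac12(p\otimes\xi+\xi\otimes p).
$$
Let $\mathbb S$ be its mean over the unit sphere $\Sigma$:
$$
\mathbb S=\frac1{|\Sigma|}\int_\Sigma\Pi(\omega)\,d\omega . \tag{2.4}
$$
This tensor is self-adjoint, with eigenvalues in $[0,1]$. If $\mathbb ST=T$, then $\Pi(\omega)T=T$ for every $\omega$. Hence $T\eta\cdot\eta=0$ whenever $\eta\perp\omega$, which forces $T=0$. All eigenvalues therefore lie in $[0,1)$. Since $t\le1$, we may define
$$
\mathbb P_\gamma=|B_1|\,t\,C\,(\mathbb I-t\,\mathbb S)^{-1}C^{-1}, \tag{2.5}
$$
where $\mathbb I$ is the identity on $\mathbb M$.

**THEOREM 2.1.** *Let $d\in\{2,3\}$ and $0\le\gamma<\infty$. For all $0<\varepsilon<R$ and $\varphi\in H^{1/2}(\Gamma_R)$,*
$$
a_\varepsilon(u_\varepsilon,u_\varepsilon)=a(u,u)-\varepsilon^d\,\mathbb P_\gamma\sigma(u)(\hat x)\cdot\nabla^s u(\hat x)+\mathcal R(\varepsilon),
\qquad |\mathcal R(\varepsilon)|\le c\,\varepsilon^{d+2}\|\varphi\|^2 . \tag{2.6}
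$$

*Proof.* See Appendix A. □

**COROLLARY 2.2.** *For $\varphi,\psi\in H^{1/2}(\Gamma_R)$ with elastic extensions $u,v$, put*
$$
\langle\mathcal B\varphi,\psi\rangle=-\mathbb P_\gamma\sigma(u)(\hat x)\cdot\nabla^s v(\hat x).
$$
*Then $\mathcal B$ is bounded, and*
$$
\|\mathcal A_\varepsilon-\mathcal A-\varepsilon^d\mathcal B\|_{\mathcal L(H^{1/2}(\Gamma_R);H^{-1/2}(\Gamma_R))}\le c\,\varepsilon^{d+2}.
$$

*Proof.* Boundedness follows from (I). The tensor $\mathbb P_\gamma C$ is symmetric, so all three operators are symmetric. Polarize (2.6). □

*Remark* 2.3. The case $d=2$, $\gamma=0$ is [1, Theorem 2.3], whose tensor $\pi\mathbb P$ is our $-\mathbb P_0$. Two corrections to the printed formulas should be noted.

First, the remainder is a quadratic form, so the norm in [1, (2.15)] must be squared. This makes no difference on the bounded sets of data considered there.

Second, our $\mathbb P_\gamma$ equals the explicit tensors [1, (4.39), (4.41)]; see Corollary 4.3. With these tensors, the leading terms in [1, (4.20), (4.37), (4.38)] need a minus sign. Indeed, removing material lowers the energy when the displacement is prescribed.

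For example, take an isotropic plane ring with $\hat x=0$, $R=1$, $\varphi(x)=x$, and $\alpha=(\lambda+\mu)/\mu$. Then $u_\varepsilon=(1+\alpha\varepsilon^2|x|^{-2})\,x/(1+\alpha\varepsilon^2)$ in the ring, and its energy is
$$
4\pi(\lambda+\mu)\frac{1-\varepsilon^2}{1+\alpha\varepsilon^2}
=4\pi(\lambda+\mu)\big(1-(1+\alpha)\varepsilon^2+\alpha(1+\alpha)\varepsilon^4+O(\varepsilon^6)\big).
$$
This confirms the sign and shows that the order $\varepsilon^4$ cannot be improved.

## 3. Problem formulation

### 3.1. The mechanical model

The body $\Omega=\Omega^M\cup\Gamma\cup\Omega^P$ consists of an elastic part $\Omega^M$ with Hooke tensor $C$ and a piezoelectric part $\Omega^P$, bonded along $\Gamma$. All three domains are bounded and Lipschitz. In $\Omega^P$ the elastic, coupling, and dielectric tensors $A$, $P$, $K$ are bounded and have the usual symmetries.

The body is clamped on $\Gamma_D\subset\partial\Omega$. On the output boundary $\Gamma^*\subset\partial\Omega\cap\partial\Omega^M$ we impose $\sigma(u)n=ku$, with a real constant $k$. The electric potential is prescribed on the electrodes $\Gamma\cup\Gamma_0\subset\partial\Omega^P$ as the trace of a given $q_*\in H^1(\Omega^P)$. Put
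$$
X=\{\eta\in H^1(\Omega;\mathbb R^d):\eta|_{\Gamma_D}=0\}\times\{\xi\in H^1(\Omega^P):\xi|_{\Gamma\cup\Gamma_0}=0\}.
$$
For $U=(u,q)$ and $V=(\eta,\xi)$, define
$$
\begin{aligned}
\mathcal L(U,V)={}&\int_{\Omega^M}\sigma(u)\cdot\nabla^s\eta-\int_{\Gamma^*}k\,u\cdot\eta\\
&+\int_{\Omega^P}(A\nabla^su+P\nabla q)\cdot\nabla^s\eta-\int_{\Omega^P}(P^\top\nabla^su-K\nabla q)\cdot\nabla\xi .
\end{aligned}
$$
The state equation [1, (3.6)] takes the following form.

**PROBLEM 3.1.** *Find $U=(u,q)\in(0,q_*)+X$ such that $\mathcal L(U,V)=0$ for all $V\in X$.*

As in [1, section 4.1], we take this problem to be well posed:

**(H)** *The form $\mathcal L$ induces an isomorphism $X\to X'$.*

The coupling terms cancel in $\mathcal L(V,V)$. Hence (H) holds, for instance, when $A$ and $K$ are uniformly positive definite, the clamped part and the electrodes have positive measure, and $k$ is nonpositive or small.

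### 3.2. The shape functional

For a given direction $e$, the quantity to be minimized is
$$
J(u)=-\int_{\Gamma^*}u\cdot e .
$$

### 3.3. The adjoint state

By (H), the following problem has a unique solution. Written out, it is the system [1, (3.14)].

**PROBLEM 3.2.** *Find $U^a=(u^a,q^a)\in X$ such that $\mathcal L(V,U^a)=\int_{\Gamma^*}e\cdot\eta$ for all $V=(\eta,\xi)\in X$.*

## 4. Topological derivative

Let $\hat x\in\Omega^M$, and choose $R$ with $\overline{B_R}\subset\Omega^M$. The perturbed state is defined as follows.

**PROBLEM 4.1.** *Find $U_\varepsilon=(u_\varepsilon,q_\varepsilon)\in(0,q_*)+X$ such that*
$$
\mathcal L(U_\varepsilon,V)-t\int_{B_\varepsilon}\sigma(u_\varepsilon)\cdot\nabla^s\eta=0\qquad\forall V=(\eta,\xi)\in X .
$$

For $\gamma=0$ the hole is filled as in section 2.2.

### 4.1. Topological asymptotic expansion of the shape functional

**THEOREM 4.2.** *Let $d\in\{2,3\}$ and $0\le\gamma<\infty$, and assume (H). For small $\varepsilon$, Problem 4.1 has a unique solution, and*
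$$
J(u_\varepsilon)=J(u)+\varepsilon^d\,\mathcal T_\gamma(\hat x)+O(\varepsilon^{d+2}),\qquad
\mathcal T_\gamma(\hat x)=-\mathbb P_\gamma\sigma(u)(\hat x)\cdot\nabla^su^a(\hat x). \tag{4.1}
$$
*The remainder is uniform for $\hat x$ in compact subsets of $\Omega^M$.*

*Proof.* Consider the problem of finding $\widetilde U=(\tilde u,\tilde q)\in(0,q_*)+X$ with
$$
\mathcal L(\widetilde U,V)+\langle(\mathcal A_\varepsilon-\mathcal A)\tilde u,\eta\rangle=0\qquad\forall V=(\eta,\xi)\in X, \tag{4.2}
$$
where the bracket acts on traces on $\Gamma_R$. Test with $\eta\in H^1_0(B_R)$ and $\xi=0$. This shows that in $B_R$ any solution of (4.2) satisfies (2.1), and any solution of Problem 4.1 satisfies (2.3). If $\tilde u$ and $u_\varepsilon$ solve these two local problems with the same trace, then
$$
a_\varepsilon(u_\varepsilon,\eta)=a(\tilde u,\eta)+\langle(\mathcal A_\varepsilon-\mathcal A)\tilde u,\eta\rangle .
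$$
Exchanging one local solution for the other is therefore a bijection between the solutions of (4.2) and those of Problem 4.1. It changes nothing outside $B_R$.

Write $\widetilde U=U+W$ with $W=(w,p)\in X$. Then (4.2) becomes
$$
\mathcal L(W,V)=-\langle(\mathcal A_\varepsilon-\mathcal A)(u+w),\eta\rangle\qquad\forall V\in X .
$$
Corollary 2.2 gives $\|\mathcal A_\varepsilon-\mathcal A\|=O(\varepsilon^d)$. By (H) and a Neumann series, for small $\varepsilon$ there is a unique solution, and $\|W\|_X=O(\varepsilon^d)$. Since $2d\ge d+2$, a second use of Corollary 2.2 yields
$$
\mathcal L(W,V)=-\varepsilon^d\langle\mathcal Bu,\eta\rangle+O(\varepsilon^{d+2})\|V\|_X . \tag{4.3}
$$
Taking $V=U^a$, we obtain
$$
J(u_\varepsilon)-J(u)=-\int_{\Gamma^*}e\cdot w=-\mathcal L(W,U^a)=\varepsilon^d\langle\mathcal Bu,u^a\rangle+O(\varepsilon^{d+2}).
$$
In $B_R$, both $u$ and $u^a$ are the elastic extensions of their traces, so $\langle\mathcal Bu,u^a\rangle=\mathcal T_\gamma(\hat x)$. The constants depend on $\hat x$ only through $R$, which gives the uniformity. □

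The expansion of the state in [1, section 4.3] also follows from (4.3) and (H). Outside $B_R$ we have $U_\varepsilon=U+\varepsilon^dG+O(\varepsilon^{d+2})$ in $H^1$, where $G\in X$ solves $\mathcal L(G,V)=-\langle\mathcal Bu,\eta\rangle$ for all $V\in X$.

### 4.2. The isotropic polarization tensor

**COROLLARY 4.3.** *Let $C=2\mu\mathbb I+\lambda I\otimes I$. For $d=2$ and $0\le\gamma<\infty$,*
$$
\mathbb P_\gamma=\pi\frac{1-\gamma}{1+\gamma\beta}\Big((1+\beta)\mathbb I+\frac12(\alpha-\beta)\frac{1-\gamma}{1+\gamma\alpha}\,I\otimes I\Big),
\qquad \alpha=\frac{\lambda+\mu}{\mu},\quad\beta=\frac{\lambda+3\mu}{\lambda+\mu}.
$$
*For $d=3$ and $\gamma=0$, with the Poisson ratio $\nu=\lambda/(2(\lambda+\mu))$,*
$$
\mathbb P_0=2\pi\frac{1-\nu}{7-5\nu}\Big(10\,\mathbb I-\frac{1-5\nu}{1-2\nu}\,I\otimes I\Big).
$$

*Proof.* The tensor $\mathbb S$ is self-adjoint and commutes with orthogonal changes of coordinates. It therefore acts as a scalar $s_1$ on multiples of $I$ and as a scalar $s_2$ on trace-free matrices. In particular, it commutes with $C$.

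For $|\omega|=1$, the projection is characterized by $\big(C(I-\Pi(\omega)I)\big)\omega=0$, which gives
$$
\Pi(\omega)I=\frac{d\lambda+2\mu}{\lambda+2\mu}\,\omega\otimes\omega .
$$
The mean of $\omega\otimes\omega$ is $I/d$. Moreover, each $\Pi(\omega)$ has trace $d$, hence so does $\mathbb S$. Thus
$$
s_1=\frac{d\lambda+2\mu}{d(\lambda+2\mu)},\qquad s_1+\Big(\frac{d(d+1)}2-1\Big)s_2=d ,
$$
and (2.5) reads
$$
\mathbb P_\gamma=p_2\,\mathbb I+\frac{p_1-p_2}{d}\,I\otimes I,\qquad p_j=\frac{|B_1|\,t}{1-ts_j}.
$$
For $d=2$ we find $s_1=\alpha/(1+\alpha)$ and $s_2=\beta/(1+\beta)$, so
$$
p_1=\pi\frac{(1-\gamma)(1+\alpha)}{1+\gamma\alpha},\qquad p_2=\pi\frac{(1-\gamma)(1+\beta)}{1+\gamma\beta}.
$$
For $d=3$ we find $s_1=\frac{1+\nu}{3(1-\nu)}$ and $s_2=\frac{8-10\nu}{15(1-\nu)}$, so at $\gamma=0$
$$
p_1=2\pi\frac{1-\nu}{1-2\nu},\qquad p_2=20\pi\frac{1-\nu}{7-5\nu}.
$$
Substitution gives the two formulas. □

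## 5. Conclusions

The energy expansion of [1] follows from reciprocity and central symmetry, and it holds in the same form for holes and inclusions, in two and three dimensions, and for anisotropic materials. The piezoelectric coupling enters only through (H). The proof does use that the perturbation is a ball and that $C$ is constant near it.

## Appendix A. Proof of Theorem 2.1

Take $\hat x=0$. For $\varepsilon>R/2$ the estimate is immediate, because $0\le a_\varepsilon(u_\varepsilon,u_\varepsilon)\le a_\varepsilon(u,u)$ and so every term in (2.6) is bounded by $c\|\varphi\|^2$. Assume from now on that $\varepsilon\le R/2$. For matrix fields write
$$
(F,G)_\varepsilon=\int_{B_\varepsilon}CF\cdot G,\qquad \|F\|_\varepsilon^2=(F,F)_\varepsilon .
$$
We first construct the test function, which involves only the unperturbed material.

**PROPOSITION A.1** (after Eshelby [12]). *For every $T\in\mathbb M$ there is $\zeta\in H^1_0(B_R)$ such that*
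$$
a(\zeta,v)=(T,\nabla^sv)_\varepsilon\quad\forall v\in H^1_0(B_R),\qquad
\sup_{B_\varepsilon}|\nabla^s\zeta-\mathbb ST|\le c\,\varepsilon^d|T| . \tag{A.1}
$$

*Proof.* Write $\Pi(\xi)T=m(\xi)\odot\xi$. The vector $m$ is linear in $T$, and in $\xi\neq0$ it is smooth, odd, and homogeneous of degree $-1$. By (F), the inverse Fourier transform $N$ of $-im$ is real, odd, smooth away from $0$, and homogeneous of degree $1-d$.

Let $\chi$ be the characteristic function of $B_\varepsilon$, and put $z=N*\chi$. Then $z$ is locally bounded, $\nabla z\in L^2(\mathbb R^d)$, and
$$
\widehat{\nabla^sz}(\xi)=\hat\chi(\xi)\,\Pi(\xi)T .
$$
For $v\in H^1_0(B_R)$, extended by zero, the matrix $\widehat{\nabla^sv}(\xi)=i\hat v(\xi)\odot\xi$ lies in the complexified range of $\Pi(\xi)$. Plancherel's theorem therefore gives $a(z,v)=(T,\nabla^sv)_\varepsilon$.

For $x\in B_\varepsilon$, polar coordinates centered at $x$ give
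$$
z(x)=\int_\Sigma N(\omega)\Big(x\cdot\omega+\sqrt{(x\cdot\omega)^2+\varepsilon^2-|x|^2}\Big)\,d\omega
=\int_\Sigma N(\omega)\,(x\cdot\omega)\,d\omega ,
$$
since $N$ is odd and the square root is even in $\omega$. Thus $\nabla^sz$ is constant in $B_\varepsilon$ and equals its mean there. By Plancherel's theorem, and because $|\hat\chi|^2$ is radial, this mean is
$$
\frac{\int|\hat\chi(\xi)|^2\,\Pi(\xi)T\,d\xi}{\int|\hat\chi(\xi)|^2\,d\xi}=\mathbb ST .
$$

Finally, $\Gamma_R$ is at distance at least $R/2$ from $B_\varepsilon$, so $\|z\|_{C^1(\Gamma_R)}\le c\,\varepsilon^d|T|$. Let $h$ be the elastic extension of $z|_{\Gamma_R}$. By (I), $|\nabla h|\le c\,\varepsilon^d|T|$ in $B_{R/2}$. The field $\zeta=z-h$ satisfies (A.1). □

Now put $w=u_\varepsilon-u\in H^1_0(B_R)$. By (2.1)–(2.3), for all $v\in H^1_0(B_R)$,
$$
a_\varepsilon(w,v)=t(\nabla^su,\nabla^sv)_\varepsilon,\qquad a(w,v)=t(\nabla^su_\varepsilon,\nabla^sv)_\varepsilon . \tag{A.2}
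$$
Also, $a_\varepsilon(u_\varepsilon,w)=0$ and $a(u,w)=0$, so
$$
a_\varepsilon(u_\varepsilon,u_\varepsilon)=a_\varepsilon(u_\varepsilon,u)=a(u,u)-t(\nabla^su_\varepsilon,\nabla^su)_\varepsilon . \tag{A.3}
$$

**Step 1: The a priori bound.** We claim that $\|\nabla^sw\|_\varepsilon^2\le c\,a_\varepsilon(w,w)$. For $\gamma>0$ this holds with $c=1/\gamma$.

For $\gamma=0$, the field $w$ solves $\operatorname{div}\sigma(w)=0$ in $B_\varepsilon$. Put $v(x)=w(\varepsilon x)$, and take the rigid motion $\rho$ given by (K) on $B_2\setminus\overline{B_1}$. In $B_1$, the field $v-\rho$ is the elastic extension of its trace, so
$$
\|\nabla^sv\|_{L^2(B_1)}\le c\|v-\rho\|_{H^{1/2}(\partial B_1)}\le c\|\nabla^sv\|_{L^2(B_2\setminus B_1)} .
$$
The two outer terms scale in the same way, which proves the claim.

Taking $v=w$ in the first identity of (A.2) now gives $\|\nabla^sw\|_\varepsilon\le c\|\nabla^su\|_\varepsilon$. Hence
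$$
\|\nabla^su_\varepsilon\|_\varepsilon\le c\|\nabla^su\|_\varepsilon . \tag{A.4}
$$

**Step 2: Reciprocity.** Let $E=\nabla^su(0)$ and $T=(\mathbb I-t\mathbb S)^{-1}E$, and take $\zeta$ from Proposition A.1. Evaluate $a(\zeta,w)$ once by (A.1) and once by the second identity of (A.2):
$$
(\nabla^su_\varepsilon-\nabla^su,\,T)_\varepsilon=t(\nabla^su_\varepsilon,\nabla^s\zeta)_\varepsilon .
$$
Since $T=E+t\,\mathbb ST$, this says that
$$
(\nabla^su_\varepsilon,E)_\varepsilon=(\nabla^su,T)_\varepsilon+t(\nabla^su_\varepsilon,\nabla^s\zeta-\mathbb ST)_\varepsilon .
$$
By (2.5), $t(E,T)_\varepsilon=\varepsilon^d\,\mathbb P_\gamma CE\cdot E$. Inserting these two relations in (A.3) gives the exact formula
$$
\mathcal R(\varepsilon)=-t\,(\nabla^su_\varepsilon+T,\ \nabla^su-E)_\varepsilon-t^2(\nabla^su_\varepsilon,\ \nabla^s\zeta-\mathbb ST)_\varepsilon . \tag{A.5}
$$
Let $\delta=\sup_{B_\varepsilon}|\nabla^su-E|$. The Cauchy–Schwarz inequality, (A.1), and (A.4) yield
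$$
|\mathcal R(\varepsilon)|\le c\,\varepsilon^d\,(|E|+\delta)\,(\delta+\varepsilon^d|E|). \tag{A.6}
$$

**Step 3: Parity.** The map $v(x)\mapsto v(-x)$ preserves $a$ and $a_\varepsilon$. By uniqueness, if $\varphi$ is even or odd, then $u$ and $u_\varepsilon$ have the same parity as $\varphi$. We apply (I) and Taylor's formula in each case.

- If $\varphi$ is even, then $\nabla^su$ is odd. Hence $E=0$ and $\delta\le c\,\varepsilon\|\varphi\|$.
- If $\varphi$ is odd, then $\nabla^su$ is even, so its first derivatives vanish at $0$. Hence $|E|\le c\|\varphi\|$ and $\delta\le c\,\varepsilon^2\|\varphi\|$.

Since $d\ge2$, in both cases (A.6) gives $|\mathcal R(\varepsilon)|\le c\,\varepsilon^{d+2}\|\varphi\|^2$.

A general $\varphi$ is the sum of its even and odd parts, each of norm at most $\|\varphi\|$. The cross terms in the two energies are integrals of odd functions, so they vanish. Only the odd part contributes to $E$. The remainder for $\varphi$ is therefore the sum of the remainders for its two parts, and (2.6) follows. □
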